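\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\eod}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Matrix-Valued Mean-Field-Type Games:\\
Linear-Quadratic Feedback Equilibria by Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the risk-neutral equilibrium theorem of
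Barreiro-Gomez, Duncan and Tembine for matrix-valued linear-quadratic
mean-field-type games with jumps and regime switching. The coefficients are
bounded and, as in their work, the weights are positive definite and the
coupled Riccati system is assumed solvable on the whole horizon. In the inner
product defined by a decision-maker's expected cost, the candidate equilibrium
has the same product with every trajectory that this decision-maker can
produce by deviating. The equilibrium cost and the Nash property follow at
once. Neither It\^o's formula nor a completion of squares is used. For one
regime and standard Brownian noise, a pathwise form of the same pairing proves
their risk-sensitive theorem, for both signs of the risk index and against all
square-integrable deviations. Two misprints and a noise normalization in the
original statements are corrected.
\end{abstract}

\tableofcontents

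\section{Introduction}

A decision-maker who cares about the variance of a state has a cost that
depends on the mean of that state. When several such decision-makers steer one
system, they play a mean-field-type game. For linear dynamics and quadratic
costs, one expects an equilibrium that is linear in the state and its mean,
with gains given by Riccati equations. Barreiro-Gomez, Duncan and Tembine
\cite[Theorem 1]{BDT} established this for a matrix-valued state with
diffusion, jumps and regime switching, the mean being conditioned on the
regime. They also gave a risk-sensitive version \cite[Theorem 2]{BDT}.

Their proof follows the direct method of \cite{DP,DT}. It\^o's formula is
applied to a quadratic guess functional, one square is completed for the
centered control and another for its mean, and the coefficients are matched.
This is the simplest earlier route to the theorem that we know. It\^o's formula
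for a quadratic functional also underlies the weak martingale approach
\cite{BP,MP} and recent verification arguments for jump-diffusion games
\cite{WLFSX}. The splitting of the state into its mean and a centered part is
standard \cite{Yong}. Mei, Wei and Yong \cite{MWY} use it under regime
switching. Hounkpe, Firoozi and Gao \cite{HFG} use it to replace a control
problem by two auxiliary problems, which they solve by forward-backward
equations or by dynamic programming.

For exponential costs, the direct method is due to Duncan \cite{Duncan}. Liu,
Firoozi and Breton \cite{LFB} argue by convexity instead, with a G\^ateaux
derivative and a change of measure.

\subsection*{Our contribution}

We treat the best response as a least-norm problem. The expected cost of a
decision-maker is a squared norm $\|\xi\|^2$ of the state-control trajectory
$\xi$. Let $\xi^\circ$ be the candidate equilibrium and $J$ its announced cost.
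We prove the single identity
\[
(\xi^\circ\,|\,\xi)=J\qquad\text{for every unilateral deviation }\xi .
\]
Taking $\xi=\xi^\circ$ gives $\|\xi^\circ\|^2=J$, and then
$\|\xi\|^2=J+\|\xi-\xi^\circ\|^2$. This is the whole risk-neutral theorem.

The left side of the identity is linear in $\xi$, so there is no square to
complete. In the computation, the coefficient of the state is the Riccati
equation and the coefficient of the control is the feedback law. Moreover,
given the regime path, the cross moment of the two states is absolutely
continuous in time. A product rule that follows from Fubini's theorem therefore
replaces It\^o's formula. Table \ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
\textbf{Step} & \cite{BDT} & this work\\
\hline
It\^o's formula with jumps and switching & yes & no\\
Stochastic integrals of the controlled state & yes & no\\
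Completions of squares & two & none\\
Riccati equations handled per decision-maker & two & one\\
Regrouping and matching of coefficients & yes & no\\
\hline
\end{tabular}
\caption{Steps in the proof of the risk-neutral theorem.}\label{tab}
\end{table}

The risk-sensitive argument in \cite{BDT} asserts without proof that a certain
stochastic exponential has mean one. For a general square-integrable control
only ``at most one'' is automatic, and for a risk-averse decision-maker this is
the wrong direction. We close this gap by extrapolating slightly beyond the
equilibrium, away from the deviation. That proof does use the Brownian It\^o
formula and, in the risk-seeking case, one elementary completion of squares.

The ingredients have classical sources. Least-norm problems are solved by
orthogonality in \cite{Luenberger}. Pairing an adjoint process with a state is
the duality behind the maximum principle \cite{Bismut}; we pair it with the
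entire deviating state, so that cost and optimality come from one computation.
Second-moment equations are used for Markov jump systems in \cite{CFT}, and
their duality with Riccati equations is the subject of \cite{Bamieh}. The
theorems are those of \cite{BDT}, with the corrections listed in Remark
\ref{rem}. Our contribution is the proofs.

Section 2 describes the game and Section 3 states the theorems. Section 4 sets
up the least-norm problem, Section 5 gives the proofs, and Section 6 concludes.

\subsection*{Notation and Preliminaries}

For real matrices, $A^*$ is the transpose, $\ip{A}{A'}=\operatorname{trace}(A^*A')$
and $|A|^2=\ip AA$. The horizon is $[0,T]$. There are four independent sources
of randomness: a square-integrable initial state $X_0$, a Brownian motion $B$,
a Poisson random measure $N$ with compensated measure $\tilde N$, all three
$d\times d$ matrix-valued, and a Markov chain $s$. The chain has rates
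$\tilde q_{kl}$ on a set $\mathcal S$ that is finite, or countable with bounded
total jump rates. Together they generate the filtration $\mathbb F$, and $s$
alone generates $\mathbb F^s$. A control is \emph{admissible} if it is
$\mathbb R^{d\times d}$-valued, $\mathbb F$-progressive and square-integrable.

For a random matrix $Y$, put $\bar Y=\E[Y\,|\,\mathcal F^s_T]$. By
independence, the bar freezes the path of $s$ and integrates out $(X_0,B,N)$.
Hence $\bar Y=\E[Y\,|\,\mathcal F^s_t]$ when $Y$ is $\mathcal F_t$-measurable,
in agreement with \cite{BDT}. On coefficients such as $\bar B_1$ or $\bar P_i$,
the bar is only part of the name.

A function $f(t,k)$ on $[0,T]\times\mathcal S$ is evaluated at $(t,s(t))$ when
it appears along a trajectory. We write
\[
\D f(t,k)=\dot f(t,k)+\sum_{l\ne k}\tilde q_{kl}\,\big(f(t,l)-f(t,k)\big).
\]
If $f$ is absolutely continuous in $t$, and $f$ and $\D f$ are bounded,
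Dynkin's formula for the chain says that
\begin{equation}\label{dynkin}
f(t,s(t))-\int_0^t\D f(r,s(r))\,dr\quad
\text{is a bounded $\mathbb F^s$-martingale.}
\end{equation}

\section{Problem Formulation}

Decision-makers $1,\dots,n$ use controls $U_1,\dots,U_n$. The state
$X\in\mathbb R^{d\times d}$ starts at $X_0$ and obeys
\begin{equation}\label{state}
\begin{aligned}
dX={}&\Big[B_1(X-\bar X)+(B_1+\bar B_1)\bar X\\
&\ +\sum_{j=1}^n\big(B_{2j}(U_j-\bar U_j)+(B_{2j}+\bar B_{2j})\bar U_j\big)\Big]dt+dM,\\
dM={}&S_0\,dB+\int_\Theta M_0(\cdot,\theta)\,\tilde N(dt,d\theta),\qquad M(0)=0.
\end{aligned}
\end{equation}
With $|Y|_Q^2=\ip{QY}{Y}$, the cost of decision-maker $i$ is
\begin{equation}\label{cost}
\begin{aligned}
L_i={}&\big(|X-\bar X|^2_{Q_i}+|\bar X|^2_{Q_i+\bar Q_i}\big)(T)\\
&+\int_0^T\big(|X-\bar X|^2_{Q_i}+|\bar X|^2_{Q_i+\bar Q_i}
+|U_i-\bar U_i|^2_{R_i}+|\bar U_i|^2_{R_i+\bar R_i}\big)dt.
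\end{aligned}
\end{equation}

We make the usual regularity assumptions, which \cite{BDT} leaves implicit. The
drift, diffusion and cost coefficients, and the inverses of $R_i$ and
$R_i+\bar R_i$, are bounded measurable functions on $[0,T]\times\mathcal S$. So
is the integral of $|M_0|^2$ against each jump intensity. Given the path of
$s$, the noise $M$ is then a square-integrable martingale, and
\begin{equation}\label{gamma}
\overline{M(t)M(t)^*}=\int_0^t\Gamma(r,s(r))\,dr
\end{equation}
for a bounded covariance rate $\Gamma$ (see Remark \ref{rem}).

A \emph{feedback law} is a rule $U_j=-K_j(X-\bar X)-\bar K_j\bar X$ whose gains
are bounded measurable functions on $[0,T]\times\mathcal S$. As in the proofs
of \cite{BDT}, when one decision-maker deviates, the others apply their laws to
the resulting state.

\subsection{Risk-Neutral}
\begin{defi}[Risk-Neutral Nash Equilibrium]\label{def}
A profile of feedback laws is a risk-neutral Nash equilibrium if no
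decision-maker $i$ can lower $\E L_i$ by replacing its law with an admissible
control. \eod
\end{defi}

\subsection{Risk-Sensitive}
\begin{defi}[Risk-Sensitive Nash Equilibrium]
Given indices $\lambda_i\neq0$, a risk-sensitive Nash equilibrium is defined as
in Definition \ref{def}, with $\frac1{\lambda_i}\log\E e^{\lambda_iL_i}$ in
place of $\E L_i$. The value $+\infty$ is allowed. \eod
\end{defi}

\section{Main Results}

Put $\Xi_j=B_{2j}R_j^{-1}B_{2j}^*$ and
$\bar\Xi_j=(B_{2j}+\bar B_{2j})(R_j+\bar R_j)^{-1}(B_{2j}+\bar B_{2j})^*$.
Both theorems concern the following system, for $1\le i\le n$:
\begin{equation}\label{riccati}
\left\{
\begin{aligned}
&\D P_i+Q_i+P_iB_1+B_1^*P_i-P_i(\Xi_i-2\lambda_iS_0S_0^*)P_i\\
&\qquad-\sum_{j\ne i}(P_j\Xi_jP_i+P_i\Xi_jP_j)=0,\\
&\D\bar P_i+Q_i+\bar Q_i+\bar P_i(B_1+\bar B_1)+(B_1+\bar B_1)^*\bar P_i
-\bar P_i\bar\Xi_i\bar P_i\\
&\qquad-\sum_{j\ne i}(\bar P_j\bar\Xi_j\bar P_i+\bar P_i\bar\Xi_j\bar P_j)=0,\\
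&\D\delta_i+\ip{P_i}{\Gamma}=0,\\
&P_i=Q_i,\quad\bar P_i=Q_i+\bar Q_i,\quad\delta_i=0\quad\text{at }t=T.
\end{aligned}
\right.
\end{equation}
A \emph{solution} is bounded on $[0,T]\times\mathcal S$ and absolutely
continuous in $t$, with $P_i$ and $\bar P_i$ symmetric. It defines the laws
\begin{equation}\label{law}
U_i=-R_i^{-1}B_{2i}^*P_i(X-\bar X)
-(R_i+\bar R_i)^{-1}(B_{2i}+\bar B_{2i})^*\bar P_i\bar X
\end{equation}
and the random variables
\[
V_i=\ip{P_i(0,s(0))(X_0-\bar X_0)}{X_0-\bar X_0}
+\ip{\bar P_i(0,s(0))\bar X_0}{\bar X_0}+\delta_i(0,s(0)).
\]

\subsection{Risk-Neutral Case}
\begin{theorem}\label{rn}
Let $Q_i$, $R_i$, $Q_i+\bar Q_i$ and $R_i+\bar R_i$ be symmetric positive
definite, and let \eqref{riccati} with $\lambda_1=\dots=\lambda_n=0$ have a
solution. Then \eqref{law} is a risk-neutral Nash equilibrium, and the
equilibrium cost of decision-maker $i$ is $\E V_i$. \eod
\end{theorem}

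\subsection{Risk-Sensitive Case}
\begin{theorem}\label{rs}
Let the weights be as in Theorem \ref{rn}. Suppose that there is one regime,
that $M_0=0$, and that $B$ has independent standard entries, so that
$\Gamma=d\,S_0S_0^*$. Let $\lambda_1,\dots,\lambda_n$ be nonzero reals for
which \eqref{riccati} has a solution. Then \eqref{law} is a risk-sensitive Nash
equilibrium, and the equilibrium cost of decision-maker $i$ is
$\frac1{\lambda_i}\log\E e^{\lambda_iV_i}$. \eod
\end{theorem}

\begin{remark}[Comparison with the Printed Statements]\label{rem}\rm
In \cite{BDT} the solution is assumed to be unique and not to blow up.
Transposition maps solutions to solutions, so that solution is symmetric and
the matrix $\frac12(P_i+P_i^*)$ used there equals $P_i$. Thus the solvability
hypothesis of \cite{BDT} implies ours. The formulas differ in three places.
\begin{itemize}
\item In Theorem 1 of \cite{BDT}, the linear terms of the $\bar P_i$ equation
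are printed with $P$ and $P_i$. The proof there has $\bar P_i$, as we do.
\item In Theorem 2 of \cite{BDT}, the linear terms are printed as
$P_iB_1^*+B_1P_i$, and similarly for $\bar P_i$. The transposes belong where
Theorem 1 of \cite{BDT} puts them.
\item The $\delta_i$ equations of \cite{BDT} are ours with
$\Gamma=S_0S_0^*+\int_\Theta M_0\,\nu(d\theta)M_0^*$. This is right when
$\E[B(t)B(t)^*]=tI$ and $\nu$ is the rate of $\E[\tilde N\tilde N^*]$.
Independent standard entries, which the risk-sensitive argument of \cite{BDT}
presupposes, give $\E[B(t)B(t)^*]=t\,d\,I$ and hence a factor $d$. This affects
$\delta_i$ but not the strategies. \eod
\end{itemize}
\end{remark}

\section{Relationship Between the Best Response and a Least-Norm Problem}

Stack each centered part on top of its mean:
\[
Z=\begin{pmatrix}X-\bar X\\ \bar X\end{pmatrix},\quad
W_j=\begin{pmatrix}U_j-\bar U_j\\ \bar U_j\end{pmatrix},\quad
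\bM=\begin{pmatrix}M\\0\end{pmatrix},\quad
\bS=\begin{pmatrix}S_0\\0\end{pmatrix}.
\]
Let $\bA=\diag(B_1,B_1+\bar B_1)$, and form $\bG_j,\bQ_j,\bR_j$ in the same way
from $B_{2j},Q_j,R_j$. Let $\bP_j=\diag(P_j,\bar P_j)$ and
$\bK_j=\bR_j^{-1}\bG_j^*\bP_j$. The law \eqref{law} of decision-maker $j$ reads
$W_j=-\bK_jZ$.

Fix $i$, let every $j\neq i$ use this law, and put
$\bF=\bA-\sum_{j\ne i}\bG_j\bK_j$. From now on we drop the index $i$. Taking
bars in \eqref{state} and subtracting gives
\begin{equation}\label{Z}
dZ=b\,dt+d\bM,\qquad b=\bF Z+\bG W.
\end{equation}
For an admissible control, and also for $W=-\bK Z$, this linear equation has a
unique solution path by path, and $\sup_t\E|Z(t)|^2<\infty$ by Gronwall's
inequality. The lower block of the solution depends on $s$ only. The bar of the
upper block solves a homogeneous linear equation starting from $0$, so it
vanishes. The sum $X$ of the two blocks therefore solves \eqref{state}. Thus
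the state is well defined and \eqref{law} produces admissible controls.

Write $\xi=(Z,W)$ for the trajectory of an arbitrary admissible control. Mark
with $\circ$ the one given by $W^\circ=-\bK Z^\circ$. The cost \eqref{cost} is
$L=[\xi,\xi]$, where
\[
[\xi',\xi]=\ip{\bQ Z'}{Z}(T)+\int_0^T\big(\ip{\bQ Z'}{Z}+\ip{\bR W'}{W}\big)dt
\]
is a symmetric nonnegative bilinear form. The two Riccati equations in
\eqref{riccati} are the diagonal blocks of
\begin{equation}\label{P}
\D\bP+\bP(\bF-\bG\bK)+\bF^*\bP=-\bQ-2\lambda\bP\bS\bS^*\bP,
\qquad\bP(T)=\bQ(T).
\end{equation}
Since $b^\circ=(\bF-\bG\bK)Z^\circ$ and $\bG^*\bP Z^\circ=-\bR W^\circ$,
substitution gives
\begin{equation}\label{key}
\begin{aligned}
&\ip{(\D\bP)Z^\circ}{Z}+\ip{\bP b^\circ}{Z}+\ip{\bP Z^\circ}{b}\\
&\qquad=-\ip{\bQ Z^\circ}{Z}-\ip{\bR W^\circ}{W}
-2\lambda\ip{\bS^*\bP Z^\circ}{\bS^*\bP Z}.
\end{aligned}
\end{equation}
Both proofs start by integrating \eqref{key}.

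\section{Proof of the Main Results}

\subsection{Proof of the Risk-Neutral Case (Theorem \ref{rn})}

\begin{lemma}\label{prod}
Let $x=m+\int_0^\cdot f\,dr$ and $y=m'+\int_0^\cdot g\,dr$ be real processes,
where $m,m'$ are right-continuous martingales and $f,g$ are progressive, all
for one filtration. Suppose that $(m_T,f)$ and $(m'_T,g)$ are both
square-integrable, or that the first is bounded and the second integrable. Then
\[
\E[x_ty_t]=\E[m_tm'_t]+\E\int_0^t(fy+xg)\,dr .
\]
\end{lemma}
\emph{Proof.} Put $\alpha=x-m$ and $\beta=y-m'$. The ordinary product rule
gives $\alpha_t\beta_t=\int_0^t(f\beta+\alpha g)\,dr$. By Fubini's theorem and
the martingale property,
$\E[m_t\beta_t]=\int_0^t\E[m_tg_r]\,dr=\E\int_0^tmg\,dr$. Likewise
$\E[\alpha_tm'_t]=\E\int_0^tfm'\,dr$. Add the three terms. \eod

\medskip
Let $\lambda=0$, and let $C=\overline{Z(Z^\circ)^*}$ be the cross moment of the
two states. With the path of $s$ frozen, $Z$ and $Z^\circ$ have the same
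martingale part $Z(0)+\bM$. Lemma \ref{prod}, applied entrywise, and
\eqref{gamma} show that $C$ is absolutely continuous, with
\[
\dot C=\overline{b(Z^\circ)^*+Z(b^\circ)^*}+\diag(\Gamma,0).
\]
This derivative is integrable and $\mathbb F^s$-progressive. By \eqref{dynkin},
the lemma applies again, in $\mathbb F^s$, to $\bP$ and $C$; the martingale
part of $C$ is the constant $C(0)$. Using
$\E\ip{\bP}{C}=\E\ip{\bP Z^\circ}{Z}$ and then \eqref{key}, we obtain
\begin{align*}
\E\ip{\bP Z^\circ}{Z}\Big|_0^T
&=\E\int_0^T\big(\ip{\D\bP}{C}+\ip{\bP}{\dot C}\big)dt\\
&=\E\int_0^T\big(\ip{P}{\Gamma}-\ip{\bQ Z^\circ}{Z}-\ip{\bR W^\circ}{W}\big)dt.
\end{align*}
Here $\bP(T)=\bQ(T)$, and $\E\int_0^T\ip P\Gamma\,dt=\E\,\delta(0,s(0))$ by
\eqref{dynkin} for $\delta$. Therefore
\begin{equation}\label{pair}
\E[\xi^\circ,\xi]=\E V\qquad\text{for every admissible control.}
\end{equation}
The choice $\xi=\xi^\circ$ gives $\E L^\circ=\E V$. For any $\xi$, it follows
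that
\[
0\le\E[\xi-\xi^\circ,\xi-\xi^\circ]=\E L-2\,\E V+\E V=\E L-\E L^\circ .
\]
Since $i$ was arbitrary, Theorem \ref{rn} is proved. \eod

\subsection{Proof of the Risk-Sensitive Case (Theorem \ref{rs})}

Write $\E_0=\E[\,\cdot\,|X_0]$. For a progressive $\phi$ with
$\int_0^T|\phi|^2dt<\infty$ almost surely, put
\[
\mathcal E(\phi)=\exp\Big(\int_0^T\ip{\phi}{dB}-\frac12\int_0^T|\phi|^2dt\Big).
\]
We use two standard facts \cite[Sections 6.1 and 6.2]{LS}, conditionally on
$X_0$. First, $\E_0\mathcal E(\phi)\le1$. Second, equality holds if
$\sup_t\E_0e^{c|\phi(t)|^2}<\infty$ for some $c>0$. In particular, equality
holds if, given $X_0$, each $\phi(t)$ is Gaussian with mean and covariance
bounded in $t$.

Let $(h,v)=\xi-\xi^\circ$. The noise cancels, so $\dot h=\bF h+\bG v$ and
$h(0)=0$. Set
\[
\phi=2\bS^*\bP Z^\circ,\qquad\psi=2\bS^*\bP h,\qquad
\Delta=[\xi-\xi^\circ,\xi-\xi^\circ],\qquad\rho=\frac12\int_0^T|\psi|^2dt.
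\]
Apply It\^o's product rule to $\ip{\bP Z^\circ}{Z}+\delta$. The covariation
term $\ip P\Gamma$ cancels $\dot\delta$, and \eqref{key} yields the pathwise
counterpart of \eqref{pair}:
\[
[\xi^\circ,\xi]=V+\int_0^T\ip{\phi+\tfrac12\psi}{dB}
-\frac\lambda2\int_0^T\ip{\phi}{\phi+\psi}\,dt.
\]
For $\xi=\xi^\circ$ we have $\psi=0$, and the left side is $L^\circ$. Also,
$L-L^\circ=\Delta+2([\xi^\circ,\xi]-L^\circ)$. Hence, for every real $a$,
\begin{equation}\label{exp}
e^{\lambda(L^\circ+a(L-L^\circ))}
=e^{\lambda V}\,\mathcal E(\lambda\phi+a\lambda\psi)\,
e^{a\lambda(\Delta+a\lambda\rho)} .
\end{equation}
We use three values of $a$.

\medskip\noindent
\emph{The equilibrium cost.} Take $a=0$. Given $X_0$, the process $Z^\circ$ is
Gaussian with bounded mean and covariance, and so is $\lambda\phi$. Thus
$\E_0e^{\lambda L^\circ}=e^{\lambda V}$.

\medskip\noindent
\emph{The case $\lambda<0$.} By \eqref{P} and $\bG^*\bP=\bR\bK$,
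\[
\frac{d}{dt}\ip{\bP h}{h}
=|v+\bK h|_{\bR}^2-|h|_{\bQ}^2-|v|_{\bR}^2-\frac\lambda2|\psi|^2 .
\]
Integrating gives $\Delta+\lambda\rho\ge0$. With $a=1$, the last factor in
\eqref{exp} is then at most one, so $\E_0e^{\lambda L}\le e^{\lambda V}$.

\medskip\noindent
\emph{The case $\lambda>0$.} Gronwall's inequality bounds $\sup_t|h(t)|^2$ by a
constant times $\int_0^T|v|^2dt$. Since $\bQ\succeq0$ and $\bR^{-1}$ is
bounded, there is a deterministic $\varepsilon>0$ with
$\varepsilon\lambda\rho\le\Delta$. With $a=-\varepsilon$, the last factor in
\eqref{exp} is again at most one, so
\[
\E_0e^{\lambda(L^\circ-\varepsilon(L-L^\circ))}\le e^{\lambda V}.
\]
Convexity of the exponential gives
\[
(1+\varepsilon)e^{\lambda L^\circ}
\le e^{\lambda(L^\circ-\varepsilon(L-L^\circ))}+\varepsilon e^{\lambda L}.
\]
Applying $\E_0$, we get
$(1+\varepsilon)e^{\lambda V}\le e^{\lambda V}+\varepsilon\,\E_0e^{\lambda L}$,
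that is, $\E_0e^{\lambda L}\ge e^{\lambda V}$.

\medskip
In both cases, averaging over $X_0$ and applying $\frac1\lambda\log$ gives
\[
\frac1\lambda\log\E e^{\lambda L}\ \ge\ \frac1\lambda\log\E e^{\lambda V}
=\frac1\lambda\log\E e^{\lambda L^\circ}.
\]
This proves Theorem \ref{rs}. \eod

\section{Concluding Remarks}

The risk-neutral theorem of \cite{BDT} reduces to the orthogonality relation
\eqref{pair}. The noise enters that relation only through the martingale
property and the covariance rate \eqref{gamma}, so jumps need no separate
treatment. The pathwise form of the relation gives the risk-sensitive theorem
with no exponential integrability condition on the deviations.

As in \cite{BDT}, solvability of the Riccati system on $[0,T]$ is a hypothesis.
Our argument relies on the nonnegativity of the cost, which both theorems
assume. We have not treated the adversarial problems of \cite{BDT}, whose
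weights are indefinite.

\end{document}
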